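# Limits to the Regularity of Jump Controls with Prescribed Set-Point Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1D system with downward drift and upward random jumps is kept above a failure level by a control that resets it. The distributions of the states just before and just after a reset fix the average behavior, but not the fluctuations of the intervention dates. We study how far controls with memory can reduce these fluctuations when both distributions are kept the same at every intervention. All such controls obey an uncertainty relation between timing noise and set-point noise, which is attained for some distributions. If the two distributions have separated supports, the variance of the $n$th date grows at least linearly under memoryless control, while an explicit rank feedback keeps it bounded whenever one set point is random. For narrow distributions of fixed shape this feedback is asymptotically optimal, uniformly in $n$, and the least long-run variance is given to leading order by a quadrature. We apply the results to irrigation dates and volumes.

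## I. INTRODUCTION

Many managed systems are held in a safe range by occasional, nearly instantaneous interventions. Bartlett, Porporato and Rondoni [1] describe such a control by the distributions of its two set points: the antecedent state, at which it acts, and the posterior state, to which it resets the system. For exponential external jumps they obtain the steady-state probability density function (PDF), and from it the mean irrigation volume and the plant water stress. These averages do not say how predictable the interventions are. With fixed set points the dates wander like a random walk, and the seasonal water requirement is uncertain [2]. Intervals and locations of state-dependent Poisson jumps are treated in [3,4].

Here we ask how far predictability can be improved without changing the set-point distributions, and hence without changing the averages computed in [1]. The control must never fail and cannot foresee the external jumps, but it may use the whole past. We prove a lower bound for all such controls and give examples that attain it (Theorem 1). For distributions with separated supports, we construct a control whose dates have bounded variance whenever one set point is random. For narrow distributions of fixed shape we show that it is asymptotically optimal at all horizons, and we find the sharp constant (Theorem 2).

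The closest earlier example that we know is due to Chacron, Lindner and Longtin [5]. In an integrate-and-fire model, they tie each reset to the preceding random threshold, so that the set-point noise cancels itself and does not accumulate. In our construction the set-point noise also cancels the external noise. The least variable stopping time with a prescribed final distribution was found by Root and Rost [6], and a version for successive distributions without resets is in [7]. Covariance inequalities of the type used for Theorem 1 have been applied to reaction networks [8], and variance trade-offs for linear rules are classical in production planning [9]. Kinetic uncertainty relations have recently been extended to jump dynamics with memory [10], whereas the constraint here is on the set points. The limiting profile in Theorem 2 is known as the equilibrium of a rank-based diffusion [11] and from the theory of moment measures [12]. Our contribution is its optimality among history-dependent jump controls, together with the finite-$n$ bounds.

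Section III applies the theory to the soil moisture model of [1]. The longer proofs are in the appendices.

## II. THEORY

### A. Controls and Observables

Between interventions, the state $\chi\in[\chi_{\min},1]$ follows a Lipschitz drift $m(\chi)<0$ and jumps upward at a positive, bounded rate $\lambda(\chi)$. The jump sizes are positive, with any state-dependent distribution, and the state is capped at 1.

The system starts at $t_0=0$ from $\chi_0^+$. At stopping times $t_1,t_2,\dots$ the control moves it from $\chi_n^-$ to $\chi_n^+$. Decisions may depend on the past and on independent random numbers. Given two distributions $\check p_-$ and $\check p_+$, possibly with atoms, we call the control *admissible* if

- it is faultless, i.e., it acts no later than the arrival at $\chi_{\min}$;
- every $\chi_n^-$ has distribution $\check p_-$ and every $\chi_n^+$ has distribution $\check p_+$.

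The faultless controls of [1], observed from an intervention in steady state, are of this kind. Averages over $\check p_\pm$ are written $\langle\cdot\rangle_\pm$.

For a bounded function $g$ and a Lipschitz function $c$, consider the observable

$$
A_n=\int_0^{t_n}g(\chi_t)\,dt+\sum_{j=1}^n\left[c(\chi_{j-1}^+)-c(\chi_j^-)\right],\qquad s_n^2=\operatorname{Var}A_n. \tag{1}
$$

The choice $g=1$, $c=0$ gives the *dates*, $A_n=t_n$. Another choice will give the water use.

For $x\ge y$, let $T_{xy}$ be the time the uncontrolled system takes to descend from $x$ to $y$, and set

$$
H_{xy}=\int_0^{T_{xy}}g(\chi_t)\,dt+c(x)-c(y),\qquad
\psi(x)=\langle H_{x\chi_{\min}}\rangle,\qquad
\mathcal V(x)=\operatorname{Var}H_{x\chi_{\min}}. \tag{2}
$$

A descent visits every intermediate level. By the strong Markov property, $H_{xz}$ is therefore the sum of independent copies of $H_{xy}$ and $H_{yz}$ for $x\ge y\ge z$. In particular, $H_{xy}$ has mean $\psi(x)-\psi(y)$ and variance $\mathcal V(x)-\mathcal V(y)$.

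Let $T_d$ be the time the drift alone takes from 1 to $\chi_{\min}$. Any jump-free interval of length $T_d$ ends the descent, so the $H_{xy}$ have a uniformly bounded exponential moment. A descent from $x$ to $y$ contains a jump with probability $O(x-y)$. Hence $\langle|H_{xy}|\rangle$ and $\langle H_{xy}^2\rangle$ are $O(x-y)$, and $\psi$ and $\mathcal V$ are Lipschitz.

For the dates we write $\psi=\tau$. In that case $\tau(x)-\tau(y)\ge(x-y)/\max|m|$, and $\mathcal V$ is strictly increasing.

### B. Uncertainty Relation

Define

$$
\Theta_n^\pm=A_n+\psi(\chi_n^\pm),\qquad
\sigma_\pm^2=\operatorname{Var}\psi(\chi_n^\pm),\qquad
D=\langle\mathcal V\rangle_+-\langle\mathcal V\rangle_-. \tag{3}
$$

Thus $\sigma_\pm$ measure the set-point noise, and $D$ measures the external noise per cycle.

Suppose that the $n$th intervention is cancelled, and let $Z$ be the value of the observable on reaching $\chi_{\min}$. Given the past at the start of the $n$th cycle, $Z$ has mean $\Theta_{n-1}^+$ and variance $\mathcal V(\chi_{n-1}^+)$. Given the past at $t_n$, it has mean $\Theta_n^-$ and variance $\mathcal V(\chi_n^-)$. Computing $\langle Z\rangle$ and $\operatorname{Var}Z$ in both ways gives

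$$
\langle A_n-A_{n-1}\rangle=\langle\psi\rangle_+-\langle\psi\rangle_-, \tag{4}
$$

$$
\operatorname{Var}\Theta_n^-=\operatorname{Var}\Theta_{n-1}^++D. \tag{5}
$$

Since $g$ is arbitrary, Eq. (4) shows that all admissible controls spend the same mean time per cycle in any set of states. They share the mean cycle length $\bar T=\langle\tau\rangle_+-\langle\tau\rangle_-$ and the cycle-averaged PDF, which for the controls of [1] is the steady-state PDF. Equation (5) constrains their fluctuations.

**Theorem 1.** *Every admissible control satisfies*

$$
(s_n+\sigma_-)^2\ge(s_{n-1}-\sigma_+)^2+D. \tag{6}
$$

*If $s=\limsup_n s_n$ is finite, then*

$$
2s\,(\sigma_-+\sigma_+)\ge D+\sigma_+^2-\sigma_-^2. \tag{7}
$$

*Both statements remain true if $A_n$ includes a random offset of finite variance that is known at the start. For the dates, with a suitable random opening date, there are set-point distributions and admissible controls that give equality in both.*

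To obtain (6), note that the standard deviation of $\Theta_n^-$ is at most $s_n+\sigma_-$, that of $\Theta_{n-1}^+$ is at least $|s_{n-1}-\sigma_+|$, and use (5). Expanding the squares and averaging over $n\le N$ gives (7) as $N\to\infty$, because the terms $s_n^2-s_{n-1}^2$ telescope. An offset changes none of these steps. Equality is attained by a threshold that rises with time (Appendix A).

If $\sigma_-=\sigma_+=0$, Eq. (5) gives $s_n^2=nD$ whatever the control remembers. For $D>0$, set-point noise is therefore necessary for bounded fluctuations.

### C. Rank Control

From now on the set points are *separated*: $\check p_-$ is supported in $[a_-',a_-]$ and $\check p_+$ in $[a_+,a_+']$, with $a_-<a_+$. Every cycle then contains an uncontrolled descent from $a_+$ to $a_-$. We write

$$
\epsilon=H_{a_+a_-}-\langle H_{a_+a_-}\rangle,\qquad D_0=\langle\epsilon^2\rangle. \tag{8}
$$

Call a control *memoryless* if its trigger depends only on the current state and its posterior state depends only on the antecedent one, apart from fresh random numbers. This includes the state-dependent Poisson control of [1]. Under such a control, the $n$ descents from $a_+$ to $a_-$ are independent of each other and of the remaining pieces of the trajectory. Hence

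$$
s_n^2\ge nD_0\qquad\text{for every memoryless control.} \tag{9}
$$

To do better, let $r_-$ and $r_+$ be the quantile functions of the centered variables $\psi(\chi^-)-\langle\psi\rangle_-$ and $\langle\psi\rangle_+-\psi(\chi^+)$. Set

$$
r=r_-+r_+,\qquad L(u)=\int_{1-u}^1r(w)\,dw,\qquad B=\sup|r|,\qquad r_0=2L(1/2). \tag{10}
$$

The function $L$ is concave and vanishes at 0 and 1, so

$$
r_0\min(u,1-u)\le L(u)\le B\min(u,1-u). \tag{11}
$$

Moreover, $r_0>0$ exactly when $\sigma_-+\sigma_+>0$.

The *rank control* is defined recursively. Let $F_n$ be the cumulative distribution function (CDF) of $A_n$, which can be computed in advance. At time $t_n$, draw $U_n$ uniformly from $[F_n(A_n-),F_n(A_n)]$. Then $U_n$ is uniform on $(0,1)$ and $A_n=F_n^{-1}(U_n)$. Choose the posterior state and the next threshold so that

$$
\psi(\chi_n^+)=\langle\psi\rangle_+-r_+(U_n),\qquad
\psi(\chi_{n+1}^-)=\langle\psi\rangle_-+r_-(U_n), \tag{12}
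$$

and intervene on first reaching that threshold. If $\psi$ is not injective, draw each set point from $\check p_\pm$ conditioned on its value of $\psi$.

This control is admissible. For the dates, $\chi_n^+$ is the $(1-U_n)$-quantile of $\check p_+$ and $\chi_{n+1}^-$ is the $U_n$-quantile of $\check p_-$. A system that is running late is thus given a short descent.

### D. Least Attainable Fluctuations

For a centered variable $X$ with quantile function $Q_X$, let

$$
C_X(z)=\langle[X-z]_+\rangle,\qquad G_X(u)=\int_{1-u}^1Q_X(w)\,dw,
$$

where $[x]_+=\max(x,0)$. Define the distribution of a centered variable $\mathcal SX$ by

$$
C_{\mathcal SX}(z)=\max_{0\le u\le1}\left[G_X(u)-L(u)-zu\right]. \tag{13}
$$

The right side is convex and lies between $[-z]_+$ and $C_X(z)$, so such a distribution exists. With an independent copy of $\epsilon$ at each step, put

$$
M_0=0,\qquad M_{n+1}=\mathcal SM_n+\epsilon,\qquad v_n^2=\operatorname{Var}M_n. \tag{14}
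$$

When $r_0>0$, let $Y$ be the centered variable whose PDF $f$ and CDF $F$ satisfy $f=L(1-F)$. Its quantile function has derivative $1/L(1-u)$, so its variance is

$$
K=\int_0^1\!\!\int_0^1\frac{\min(u,w)-uw}{L(u)L(w)}\,du\,dw. \tag{15}
$$

By (11), $f$ is positive everywhere and has exponentially decaying tails.

Let $s_n^*$ be the infimum of $s_n$ over all admissible controls, and let $s_n^R$ be its value under rank control.

**Theorem 2.** *Suppose that the set points are separated.*

*(a) For every $n\ge1$,*

$$
v_n-\sigma_-\le s_n^*\le s_n^R\le\sqrt{v_n^2+n\Delta}, \tag{16}
$$

*where $\Delta=\mathcal V(a_+')-\mathcal V(a_-')-D_0+2B^2$.*

*(b) If $\sigma_-+\sigma_+>0$, there is a finite $\ell$ such that, under rank control,*

$$
\big\langle\varphi(A_n-\langle A_n\rangle)\big\rangle\le\langle\varphi(\ell Y)\rangle \tag{17}
$$

*for all $n$ and all convex $\varphi$. In particular, $A_n-\langle A_n\rangle$ has bounded variance and exponentially decaying tails, uniformly in $n$.*

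*(c) Fix the dynamics, the observable, and two levels $x_-<x_+$ with $\mathcal V(x_+)>\mathcal V(x_-)$. Let $\check p_\pm$ be supported within distance $h$ of $x_\pm$, with $r_0\ge c_0h$ for a constant $c_0>0$. Then, as $h\to0$,*

$$
\sup_{n\ge1}\frac{s_n^R}{s_n^*}\to1,\qquad\text{and}\qquad
s_n^*=[1+o(1)]\,\frac D2\sqrt K\quad\text{whenever } nh^2\to\infty. \tag{18}
$$

The proof is in Appendices B and C. For the dates, the hypotheses of (c) hold whenever $\chi^\pm=x_\pm+h\zeta_\pm$, where $\zeta_\pm$ have fixed distributions in $[-1,1]$ and are not both constant. This follows from $r_0=\int_0^{1/2}[r(1-u)-r(u)]\,du$ and the lower bound on the slope of $\tau$.

To compare the two theorems, let $\sigma^2=\int_0^1r^2du$, so that $\sigma\le\sigma_-+\sigma_+$ and $\sigma\le B$. Since $f'=-r(F)f$, integration by parts gives $\langle Y\,r(F(Y))\rangle=1$. The Cauchy–Schwarz inequality then gives

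$$
\sigma\sqrt K\ge1. \tag{19}
$$

The limit in (18) is $D/(2\sigma)$ multiplied by this shape factor. Some values are listed below. The normal and exponential cases are limits of truncated distributions, to which (15) extends by (11) and dominated convergence.

| Distribution with quantile function $r$ | Distribution of $Y$ | $\sigma\sqrt K$ |
|---|---|---|
| normal | normal | $1$ |
| uniform | logistic | $\pi/3$ |
| exponential | Gumbel | $\pi/\sqrt6$ |
| symmetric two-point | Laplace | $\sqrt2$ |

## III. APPLICATION: PREDICTABILITY OF IRRIGATION

### A. Soil Moisture and Descent Times

In the model of [1], $\chi$ is the relative soil moisture, and we take $\chi_{\min}>0$. Rain arrives at a constant rate $\lambda$, with normalized depths $z$ that are exponential with parameter $\gamma$. Evapotranspiration is $|m|=E_0(1+k)\chi/(\chi+k)$, and infiltration is governed by $b=1-\beta\chi$, with $0\le\beta<1$, in the Stratonovich sense.

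In the variable $y=\eta(\chi)=\int d\chi/b$, the jumps are additive, the loss rate is $\rho=|m|/b$, and saturation is at $y_1=\eta(1)$. The backward equation for the mean descent time (cf. [13]) is

$$
\rho(y)\tau'(y)=1+\lambda\int_y^{y_1}e^{-\gamma(u-y)}\tau'(u)\,du, \tag{20}
$$

with solution

$$
\rho(y)\tau'(y)=1+\lambda\int_y^{y_1}\exp\left[-\int_y^u\left(\gamma-\frac{\lambda}{\rho(w)}\right)dw\right]\frac{du}{\rho(u)}. \tag{21}
$$

The variance of the descent time solves (20) with the term 1 replaced by $\lambda\langle[\tau(\min(y+z,y_1))-\tau(y)]^2\rangle$. The constants in (7) and (18) are therefore available by quadratures.

### B. Irrigation

An irrigation applies the depth $\eta(\chi^+)-\eta(\chi^-)$, so the mean application rate is $q=(\langle\eta\rangle_+-\langle\eta\rangle_-)/\bar T$. We call the observable with $g=-q$ and $c=\eta$ the *water account*. It has zero mean, and $\psi=\eta-q\tau$ up to a constant. The water applied in the first $n$ irrigations is

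$$
qt_n+A_n+\eta(\chi_n^+)-\eta(\chi_0^+). \tag{22}
$$

#### 1. Deterministic Control

With fixed set points, the variance of the $n$th date is $nD$ and that of the water account is $nq^2D$, where $D$ is the variance of one descent time. Memory cannot reduce either.

#### 2. Stochastic Control

Suppose that the set points are separated and that at least one has a density. An example is given by the exponential and normal PDFs of [1], once they are truncated to separated ranges.

Under rank control of the dates, $t_n-n\bar T$ has uniformly exponential tails. The number $N$ of irrigations in a season of length $T_s$ satisfies $\Pr(N\ge n)=\Pr(t_n\le T_s)$. Hence $N-T_s/\bar T$ also has such tails, and *the variance of the number of irrigations is bounded in $T_s$*.

Theorem 2(b) also applies to the water account. By (21), $\psi$ is analytic. If it were constant, Eq. (20) would give $\rho=q+(\lambda/\gamma)(1-e^{-\gamma(y_1-y)})$, which decreases with $y$, whereas $|m|/b$ increases. The level sets of $\psi$ are therefore finite, and $\sigma_-+\sigma_+>0$.

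Each cycle lasts at least $(a_+-a_-)/\max|m|$, so a season contains $O(T_s)$ cycles. By (22), the seasonal volume differs from $qT_s$ by at most a constant plus the largest of the $O(T_s)$ variables $|A_n|+q(t_{n+1}-t_n)$. Under rank control of the water account these have uniformly exponential tails, so *the variance of the seasonal volume is $O(\ln^2T_s)$*.

These are two different rank controls. By (4), both preserve the cycle-averaged soil moisture PDF, the mean application rate, and the effective stress computed from that PDF in [1].

For a rough numerical estimate, ignore saturation and freeze $\rho$ at $\chi=0.375$. Take from [1] the values $\lambda=0.15\ \mathrm d^{-1}$, $k=0.5$ and $\beta=0.25$, a mean rain depth of 10 mm, a storage capacity of 450 mm, and a potential evapotranspiration of 4 mm/d. Set points with means 0.36 and 0.40 and standard deviations 0.01 then give $\bar T\approx15$ d, $D\approx250\ \mathrm d^2$ and $\sigma_\pm\approx3.7$ d. With fixed set points, the eighth date has a standard deviation of about 45 d. With the random ones, Eq. (7), which needs no separation, says that no admissible control can hold the standard deviation of the dates permanently below about 17 d.

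## IV. CONCLUSIONS

Antecedent and posterior distributions determine the averages of a faultless jump control, but not even the order of growth of its fluctuations. For separated set points, the intervention dates can have bounded variance if and only if at least one set point is random, and this requires memory. For narrow distributions of fixed shape, the least long-run standard deviation is $(D/2)\sqrt K$ to leading order, and one explicit control is asymptotically optimal at every horizon.

For general broad distributions our results are bounds rather than the exact optimum. For prescribed overlapping distributions we have only the lower bound of Theorem 1. Whether a single control can regularize both dates and volumes is left open.

## APPENDIX A: EQUALITY IN THE UNCERTAINTY RELATION

Fix $0<\bar T\le T_d$ and $\theta>0$, and put $\tau_0=\tau(1)-\bar T\ge0$. Always reset to $\chi=1$, and make the $n$th intervention as soon as

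$$
\tau(\chi_t)\le\tau_0+\theta\,(t-n\bar T). \tag{A1}
$$

Let $l_n=t_n-n\bar T$, and suppose that $l_{n-1}\in I=[-\tau_0/\theta,\bar T/\theta]$. At the start of the cycle, the right side of (A1) is below $\tau(1)$. After a further time $\bar T$ it is nonnegative, and $\chi_{\min}$ cannot be reached sooner. The control is therefore faultless. The left side has no downward jumps, so

$$
\tau(\chi_n^-)=\tau_0+\theta\,l_n. \tag{A2}
$$

This also shows that $l_n\in I$.

Thus $l_n$ is a Markov chain on a compact interval. Between jumps, $\tau(\chi_t)-\theta t$ is continuous and strictly decreasing, and almost surely no jump occurs just as it reaches a given level. Its passage time is then almost surely continuous at that level. The transition kernel is consequently weakly continuous, and the Krylov–Bogolyubov theorem gives an invariant distribution.

Draw the opening date $t_0=l_0$ from this distribution. All $\chi_n^-$ then have the same distribution, and $s_n=s$ is constant. Here $\sigma_+=0$, and by (A2) $\sigma_-=\theta s$ and $\Theta_n^-$ has standard deviation $s+\sigma_-$. Equation (5) gives equality in (6) and (7).

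## APPENDIX B: COMPARISON IN CONVEX ORDER

For centered variables, write $X\preceq X'$ if $\langle\varphi(X)\rangle\le\langle\varphi(X')\rangle$ for all convex $\varphi$. We use the following standard facts [14]. This order is equivalent to $C_X\le C_{X'}$, and also to $G_X\le G_{X'}$. It is preserved by adding an independent variable. Furthermore,

$$
C_X(z)=\max_u[G_X(u)-zu],\qquad G_X(u)=\inf_z[C_X(z)+zu], \tag{B1}
$$

$$
G_X(u)=\max\{\langle XJ\rangle:\ 0\le J\le1,\ \langle J\rangle=u\}. \tag{B2}
$$

By (B2), $G_{X+X'}\le G_X+G_{X'}$ under any dependence. By (13), $\mathcal S$ preserves $\preceq$. Envelopes like (13) also describe projections in convex order [15].

### 1. Lower bound for every control

Consider the martingale of conditional means of the variable $Z$ of Sec. II B. During the $n$th cycle it runs from $\Theta_{n-1}^+$ to $\Theta_n^-$. Between the first visits to $a_+$ and to $a_-$, its increment is a copy of $\epsilon$ independent of the past. Jensen's inequality allows us to discard the later increments, and then the earlier ones. With both $\Theta$'s centered,

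$$
\Theta_n^-\succeq\Theta_{n-1}^++\epsilon.
$$

Since $\Theta_n^-=\Theta_n^++\psi(\chi_n^-)-\psi(\chi_n^+)$, subadditivity gives $G_{\Theta_n^-}\le G_{\Theta_n^+}+L$. By (B1) and (13), $\Theta_n^+\succeq\mathcal S\Theta_n^-$.

Starting from $\Theta_0^+\succeq0=\mathcal SM_0$, induction gives $\Theta_n^-\succeq M_n$. Hence $s_n+\sigma_-\ge v_n$.

### 2. One step of rank control

Let $X=Q_X(U)$ with $U$ uniform, and let $\Lambda$ be independent with PDF $e^{-|t|}/2$. We claim that

$$
X-r(U)\preceq\mathcal SX+B\Lambda. \tag{B3}
$$

This is trivial for $B=0$. For $B>0$, real $x$ and $|a|\le B$, we have

$$
[x-a]_+\le\big\langle(x-a-B\Lambda)\,\mathbf 1\{B\Lambda<x\}\big\rangle. \tag{B4}
$$

Indeed, for $x\le0$ the right side equals $\tfrac12(B-a)e^{x/B}$. This is nonnegative, and it is at least $\tfrac12(B-a)+x\ge x-a$. Replacing $(x,a)$ by $(-x,-a)$ subtracts $x-a$ from both sides of (B4), which settles $x\ge0$.

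Apply (B4) with $x=X-z$ and $a=r(U)$, and condition on $z'=z+B\Lambda$. The event $X>z'$ coincides almost surely with $U>1-u$, where $u=\Pr(X>z')$. Therefore

$$
\big\langle(X-r(U)-z')\,\mathbf 1\{X>z'\}\big\rangle=G_X(u)-L(u)-z'u\le C_{\mathcal SX}(z').
$$

Averaging over the symmetric variable $\Lambda$ proves (B3).

Under rank control, $X_n=A_n-\langle A_n\rangle$ obeys $X_{n+1}=X_n-r(U_n)+e_n$. Given the past and the chosen set points, $e_n$ is a centered descent variable over a subinterval of $[a_-',a_+']$. Adding independent centered descents over the rest of that interval can only increase the convex order.

The centered descent over the whole interval has the distribution of an independent sum $\epsilon+\delta'$. Put $\delta=\delta'+B\Lambda$, which has variance $\Delta$. Together with (B3), this gives

$$
X_{n+1}\preceq\mathcal SX_n+\epsilon+\delta, \tag{B5}
$$

with independent terms on the right.

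### 3. Accumulation of the error

For independent centered variables $X$ and $W$,

$$
\mathcal S(X+W)\preceq\mathcal SX+W. \tag{B6}
$$

To see this, take $J$ attaining $G_{X+W}(u)$ in (B2), and let $u_W=\langle J\mid W\rangle$. Then $\langle XJ\mid W\rangle\le G_X(u_W)$, and $L(u)\ge\langle L(u_W)\rangle$ by concavity. Thus

$$
G_{X+W}(u)-L(u)-zu\le\big\langle G_X(u_W)-L(u_W)-(z-W)u_W\big\rangle\le\langle C_{\mathcal SX}(z-W)\rangle.
$$

Maximizing over $u$ gives (B6).

Induction with (B5) and (B6) now gives $X_n\preceq M_n+\delta_1+\dots+\delta_n$, with independent copies of $\delta$. Taking variances completes the proof of Theorem 2(a).

## APPENDIX C: SATURATION OF THE FLUCTUATIONS

For $\ell>0$, write $C=C_{\ell Y}$, let $f_\ell=C''$ be the PDF of $\ell Y$, and put $\kappa=B/\ell$. The definition of $Y$ and the bound $|f'/f|\le B$ give

$$
L\big(\Pr(\ell Y>z)\big)=\ell f_\ell(z),\qquad
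e^{-\kappa|t|}\le\frac{f_\ell(z+t)}{f_\ell(z)}\le e^{\kappa|t|}. \tag{C1}
$$

For a centered variable $W$, Taylor's formula then yields

$$
\tfrac12\langle W^2e^{-\kappa|W|}\rangle f_\ell(z)\le\langle C(z-W)\rangle-C(z)\le\tfrac12\langle W^2e^{\kappa|W|}\rangle f_\ell(z). \tag{C2}
$$

We also have

$$
C-\ell f_\ell\le C_{\mathcal S(\ell Y)}\le C-(\ell-B^2e^{\kappa B})f_\ell. \tag{C3}
$$

The first inequality follows by taking $u=\Pr(\ell Y>z)$ in (13). For the second, put $U=F(Y)$. The bracket in (13) is the mean of $(\ell Y-r(U)-z)\mathbf 1\{U>1-u\}$, and so it is at most $\langle[\ell Y-r(U)-z]_+\rangle$. Now apply

$$
[x-a]_+\le(x-a)\mathbf 1\{x>0\}+[B-|x|]_+\qquad(|a|\le B)
$$

with $x=\ell Y-z$ and $a=r(U)$. By (C1), the first term has mean $C-\ell f_\ell$ and the second has mean at most $B^2e^{\kappa B}f_\ell$.

### 1. Upper barrier

Let $\epsilon'=\epsilon+\delta$, and suppose that

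$$
\tfrac12\langle\epsilon'^2e^{\kappa|\epsilon'|}\rangle\le(\ell-B^2e^{\kappa B})\langle e^{-\kappa|\epsilon'|}\rangle. \tag{C4}
$$

Then (C1)–(C3) give $\mathcal S(\ell Y)+\epsilon'\preceq\ell Y$. Since $X_0=0$, induction with (B5) gives $X_n\preceq\ell Y$ for all $n$.

As $\ell\to\infty$, the left side of (C4) has a finite limit, because $\epsilon'$ has an exponential moment. The right side diverges. This proves Theorem 2(b).

### 2. Lower barrier

Suppose instead that

$$
\mu=\tfrac12\langle\epsilon^2e^{-\kappa|\epsilon|}\rangle-\ell\langle e^{\kappa|\epsilon|}\rangle>0. \tag{C5}
$$

Then (C1)–(C3) give $C_{\mathcal S(\ell Y)+\epsilon}\ge C+\mu f_\ell$. Let $d_n=\sup_z(C-C_{M_n})\ge0$. By (B1), $G_{M_n}\ge G_{\ell Y}-d_n$. Equations (13) and (14) then imply

$$
C-C_{M_{n+1}}\le d_n-\mu f_\ell. \tag{C6}
$$

For every $n$, Jensen's inequality also gives $C-C_{M_n}\le R$, where

$$
R(z)=C(z)-[-z]_+=\min\{\langle[\ell Y-z]_+\rangle,\ \langle[z-\ell Y]_+\rangle\}.
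$$

By (11), $f\ge r_0\min(F,1-F)$. Each tail of $Y$ therefore decays at rate at least $r_0$ away from the median $y_0$. Integrating the tails gives

$$
R\le\frac{\ell^2}{r_0^2}f_\ell,\qquad R(z)\le\frac{\ell}{2r_0}e^{-r_0|z/\ell-y_0|}. \tag{C7}
$$

Put $\omega=(1+\mu r_0^2/\ell^2)^{-1}$. Average (C6) and the bound $C-C_{M_{n+1}}\le\ell^2f_\ell/r_0^2$ with weights $\omega$ and $1-\omega$. The terms in $f_\ell$ cancel, so $d_{n+1}\le\omega d_n$. Since $d_0=\sup R$, we obtain $d_n\le\omega^n\ell/(2r_0)$.

Any centered $X$ satisfies $\operatorname{Var}X=2\int(C_X-[-z]_+)\,dz$. Consequently,

$$
\ell^2K-v_n^2\le2\int\min(d_n,R)\,dz\le2\sqrt{d_n}\int\sqrt R\,dz\le\frac{4\ell^2}{r_0^2}\,\omega^{n/2}.
$$

By (19), $K\ge B^{-2}$, and so

$$
v_n^2\ge\ell^2K\left[1-4(B/r_0)^2\omega^{n/2}\right]. \tag{C8}
$$

### 3. Narrow set-point distributions

Assume the hypotheses of Theorem 2(c). Since $\psi$ and $\mathcal V$ are Lipschitz, $B$, $\sigma_-$ and $\Delta$ are $O(h)$, and $B/r_0$ is bounded. The quantities $D$, $D_0$ and $\langle\epsilon'^2\rangle$ all tend to $D_*=\mathcal V(x_+)-\mathcal V(x_-)>0$. The variables $\epsilon$ and $\epsilon'$ have a uniformly bounded exponential moment.

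For fixed $\ell$, we have $\kappa\to0$. Hence (C4) eventually holds for every fixed $\ell>D_*/2$, and then $s_n^R\le\ell\sqrt K$ for all $n$.

For every fixed $\ell<D_*/2$, the margin $\mu$ tends to $D_*/2-\ell>0$. Thus $\omega^n\le e^{-c_1nh^2}$ for some $c_1>0$. Combine (C8) with (16), note that $\sigma_-/\sqrt K=O(h^2)$, and let both values of $\ell$ approach $D_*/2$. This shows that $s_n^*$ and $s_n^R$ both equal $[1+o(1)](D/2)\sqrt K$ whenever $nh^2\to\infty$, and uniformly for $n\ge h^{-5/2}$.

It remains to treat $1\le n\le h^{-5/2}$. The sequence $v_n$ is nondecreasing, because $M_0\preceq M_1$ and the recursion (14) preserves order. By (13) and (B1), $G_{M_n}\le G_{\mathcal SM_n}+L$, which means that $M_n\preceq Q_{\mathcal SM_n}(U)+r(U)$ for uniform $U$. The standard deviation of $\mathcal SM_n$ is therefore at least $[v_n-B]_+$, and

$$
v_{n+1}^2\ge v_n^2-2Bv_n+D_0.
$$

Each step adds at least $D_0/2$ while $v_n\le D_0/(4B)$. Hence $v_n^2\ge\min\{nD_0/2,\ D_0^2/(16B^2)\}$, and in this range of $n$,

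$$
\frac{n\Delta}{v_n^2}\le\max\left\{\frac{2\Delta}{D_0},\ \frac{16B^2n\Delta}{D_0^2}\right\}=O(h^{1/2}),\qquad\frac{\sigma_-}{v_n}=O(h).
$$

The ratio of the two ends of (16) thus tends to 1 uniformly, which completes the proof of Theorem 2(c).

## REFERENCES

[1] M. S. Bartlett, A. Porporato, and L. Rondoni, *Jump processes with deterministic and stochastic controls*, arXiv:1904.08740 (2019).

[2] G. Vico and A. Porporato, Water Resour. Res. **49**, 1466 (2013).

[3] E. Daly and A. Porporato, Phys. Rev. E **75**, 011119 (2007).

[4] C. E. Miles and J. P. Keener, arXiv:1701.01920 (2017).

[5] M. J. Chacron, B. Lindner, and A. Longtin, Phys. Rev. Lett. **92**, 080601 (2004); B. Lindner, M. J. Chacron, and A. Longtin, Phys. Rev. E **72**, 021911 (2005).

[6] D. H. Root, Ann. Math. Statist. **40**, 715 (1969); H. Rost, Lecture Notes in Math. **511**, 194 (1976).

[7] A. M. G. Cox, J. Obłój, and N. Touzi, Probab. Theory Relat. Fields **173**, 211 (2019).

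[8] A. Hilfinger, T. M. Norman, G. Vinnicombe, and J. Paulsson, Phys. Rev. Lett. **116**, 058101 (2016).

[9] S. C. Graves, Oper. Res. **34**, 522 (1986).

[10] F. Coghi and J. P. Garrahan, arXiv:2603.19411 (2026); J. Zheng and Z. Lu, arXiv:2611.41900 (2026).

[11] B. Jourdain and F. Malrieu, Ann. Appl. Probab. **18**, 1706 (2008); B. Jourdain and J. Reygner, arXiv:1211.4818 (2012).

[12] D. Cordero-Erausquin and B. Klartag, J. Funct. Anal. **268**, 3834 (2015).

[13] F. Laio, A. Porporato, L. Ridolfi, and I. Rodriguez-Iturbe, Phys. Rev. E **63**, 036105 (2001).

[14] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007), Sec. 3.A; H. Föllmer and A. Schied, *Stochastic Finance*, 4th ed. (De Gruyter, 2016).

[15] A. Alfonsi, J. Corbetta, and B. Jourdain, Ann. Inst. H. Poincaré Probab. Statist. **56**, 1706 (2020).
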